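# On the Optimal Preprocessing of Iterative Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

The speed of iterative scaling depends on how the features of a model are written down, although its answer does not. What is the best way to write them, and can it be found? We give an exact formula for κ\*, the smallest number of iterations per unit of log-accuracy that any preprocessing can achieve, and show that it is attained by facet inequalities of the marginal polytope. Our main result is a square law. For every fixed k, a polynomial-time algorithm finds features that need at most κ\* + κ\*²/k iterations. Under the exponential time hypothesis, no polynomial-time algorithm can guarantee o(κ\*²/ln⁴κ\*). Whitening, the transformation previously proposed as optimal, can be worse than doing nothing by an unbounded factor. For d trigonometric moments, whitening and translation need Ω(d) iterations where the best features need Θ(ln d). For dense models, every preprocessing needs Ω(d).

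## 1 Iterative Scaling and Its Inputs

Generalized iterative scaling (GIS) [4] fits a maximum entropy model by repeatedly maximizing a lower bound that separates across parameters. It needs no step size and never lowers the likelihood, but it is often much slower than gradient methods [16].

Salakhutdinov, Roweis and Ghahramani [23] computed its rate matrix and observed that the user can change it. The fitted model depends only on the span of the features, while the bound depends on the features themselves. They recommended translating features toward the origin and whitening them, and sketched an argument that whitening is the best linear transformation. They also noted that the two recommendations can conflict.

To optimize over all preprocessing, we describe the model without coordinates. Let X be a set of n points, and let V be the space of functions on X spanned by the features and the constants, with dim V = d+1 ≥ 2. We assume that the empirical distribution $\bar p$ has a maximum likelihood fit p with full support. Expectations E, inner products and norms are taken under p, and $V_0=\{h\in V:Eh=0\}$. The model consists of the distributions $p_h\propto pe^h$ with h ∈ V, whose expectations we write $E_h$.

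> **GIS with an arbitrary encoding**
>
> - **Choose** an *encoding*: a finite list g of nonzero functions $g_j\in V$ with $g_j\ge0$ and $\sum_jg_j\le1$.
> - **Set** $w_j=E_{\bar p}\,g_j=Eg_j$.
> - **Iterate** $h\leftarrow h+\sum_jg_j\ln(w_j/E_hg_j)$, modulo constants.

Nonnegative features $f_j$ with $s=\max_x\sum_jf_j(x)$ give the encoding $g_j=f_j/s$. Encodings therefore cover all translations and linear transformations, as well as redundant feature sets.

Linearizing the update at h = 0 gives the rate matrix $I-T_g$ on $V_0$, where

$$\langle h,T_gh\rangle=\sum_j\frac{\langle g_j,h\rangle^2}{w_j}.\tag{1}$$

This is the matrix $I-\frac1s\mathrm{Cov}\,D^{-1}$ of [23], where D is the diagonal matrix of feature means. Define

$$\kappa(g)=1/\lambda_{\min}(T_g),\qquad \kappa^*=\inf_g\kappa(g).$$

The local rate of convergence is 1 − 1/κ(g).

Choosing among equivalent formulations is a classical way to speed up EM [17]. The closest work we know tunes translations, in emission tomography [9] and in the Blahut–Arimoto algorithm [26]. Other work modifies iterative scaling itself [3, 5, 25]. We know of no earlier result that optimizes over all encodings.

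We ask two questions: what is κ\*, and how close to it can an efficient preprocessor come? Theorem 1 answers the first. Theorems 2 and 3 answer the second up to a polylogarithmic factor: *polynomial time can guarantee any fixed fraction of the square of the optimum, and under the exponential time hypothesis the exponent 2 cannot be lowered.*

## 2 Convergence Behavior of Encodings

Cauchy–Schwarz gives $\langle g_j,h\rangle^2\le w_jE[g_jh^2]$, so $0\preceq T_g\preceq I$. It also shows that splitting a feature into nonnegative pieces in V can only increase (1). Appending the slack feature $1-\sum_jg_j$ can only increase it too.

It thus suffices to consider *complete* encodings, those with $\sum_jg_j=1$. For these, the form (1) on all of V has the constant function as an eigenvector with eigenvalue 1. So $\lambda_{\min}$ may be taken over V instead of $V_0$.

Which features are best? Let $\mathcal D=\{a\in V:a\ge0,\ Ea=1\}$. The functions in V are the affine functions on the marginal polytope, the convex hull of the feature vectors. Hence the vertices $a_i$ of $\mathcal D$ are the slacks of its facet inequalities, normalized to have mean one.

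**Theorem 1.** *We have*

$$\frac1{\kappa^*}=\max_{w\ge0,\ \sum_iw_ia_i=1}\lambda_{\min}\Big(\sum_iw_i\,a_i\otimes a_i\Big)=\inf_{Q,b}\ \max_i\big[\langle a_i,Qa_i\rangle+\langle b,a_i\rangle\big].\tag{2}$$

*Here $b\in V_0$, and Q ⪰ 0 has trace one and vanishes on constants. The optimum is attained by the encoding $(w_ia_i)$ for a maximizing w. For 0 < ε < 1, some encoding with O(d/ε²) facet slacks has κ(g) ≤ κ\*/(1−ε).*

(*Proof.* Complete an encoding and split each feature into multiples of vertices of $\mathcal D$. This gives the first equality and attainment.

The constraint on w says that w is a probability vector with $\sum_iw_i\langle b,a_i\rangle=0$ for all $b\in V_0$. Also $\lambda_{\min}(T)=\min_Q\operatorname{tr}QT$. The minimax theorem now gives the second equality. This is the usual duality for E-optimal designs [21].

For the last statement we use [14, Theorem 1.2]. Given positive semidefinite r×r matrices with $\sum_iA_i\preceq I$ and a subspace $\mathcal H$ of codimension O(r), it provides weights $s_i\ge0$, only O(r/ε²) of them nonzero, with $s-\mathbf 1\in\mathcal H$ and $\|\sum_i(s_i-1)A_i\|\le\varepsilon$. Let $T=\sum_iw_ia_i\otimes a_i$ on V. Take $A_i=w_iT^{-1/2}(a_i\otimes a_i)T^{-1/2}$ and $\mathcal H=\{u:\sum_iu_iw_ia_i=0\}$. Then $(s_iw_ia_i)$ is a complete encoding whose operator is at least (1−ε)T.)

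Does the local rate matter far from the solution? Let $\Delta_0$ be the initial log-likelihood gap, and let $B=\max_{0\ne h\in V_0}\|h\|_\infty/\|h\|$. Claim 1 in the appendix shows that, from any start, GIS reaches a gap ε < $\Delta_0$ within

$$1+\kappa(g)\Big[\ln(\Delta_0/\varepsilon)+17B\sqrt{\Delta_0}+18B^2\Delta_0\Big]\tag{3}$$

iterations. The bracket does not depend on the encoding, so minimizing κ(g) also minimizes this global bound. For Sinkhorn's algorithm, global bounds in terms of the spectral gap at the solution appear in [12].

Can it help to change the encoding at every iteration, as iterative proportional fitting does when it cycles through margins? For any encodings $g^1,\dots,g^N$,

$$\big\|(I-T_{g^N})\cdots(I-T_{g^1})\big\|\le\tfrac12\quad\Longrightarrow\quad N\ge\kappa^*/3.\tag{4}$$

So no prescribed schedule halves all small errors much sooner than the best fixed encoding.

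(*Proof of (4).* Write $T_t=T_{g^t}$. The encoding $(g^t_j/N)_{t,j}$ has operator $\frac1N\sum_tT_t$, so some unit vector $h_0$ satisfies $\sum_t\langle h_0,T_th_0\rangle\le N/\kappa^*$. Put $h_t=(I-T_t)h_{t-1}$ and $\rho=\|h_N\|$. Since $0\preceq T_t\preceq I$, we have $\langle h_{t-1},T_th_{t-1}\rangle\le\|h_{t-1}\|^2-\|h_t\|^2$. By Cauchy–Schwarz,

$$1-\rho\le\langle h_0,h_0-h_N\rangle=\sum_t\langle h_0,T_th_{t-1}\rangle\le\sqrt{(N/\kappa^*)(1-\rho^2)}.$$

Hence N/κ\* ≥ (1−ρ)/(1+ρ) ≥ 1/3.)

Must the solution be known in order to choose the encoding? Formula (1) defines $\kappa_{p'}(g)$ for any distribution p′ with nonsingular feature covariance. Suppose that $E_{p'}a\le c_1Ea$ for all nonnegative a ∈ V, and that $\|h\|^2\le c_2\|h\|_{p'}^2$ on V. Then every complete encoding satisfies

$$\kappa_{p'}(g)\le c_1c_2\,\kappa_p(g).\tag{5}$$

(*Proof of (5).* The map $G:u\mapsto\sum_ju_jg_j$ from $\ell_2(w)$ to V has $GG^*=T_g$. So κ(g) is the maximum over 0 ≠ h ∈ V of $\min\{\sum_jw_ju_j^2:Gu=h\}/\|h\|^2$. Compare numerators and denominators.)

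The distributions $\bar p$ and p have the same feature means. If their covariances agree within a factor c, then (5) shows that a complete encoding optimal for the *data* is within c² of optimal for the solution.

## 3 Common Models

### 3.1 Rare Binary Features

Let $x_1,x_2\in\{0,1\}$ be independent under p, with means 1/2 and ε ≤ 1/2. The raw features have s = 2 and $\mathrm{Cov}\,D^{-1}=\mathrm{diag}(1/2,1-\varepsilon)$, so κ = 4.

The whitened features are $2x_1$ and $x_2/\sqrt{\varepsilon(1-\varepsilon)}$. They are nonnegative with minimum zero, so no translation is called for. But now $s\ge\varepsilon^{-1/2}$, and $T_g$ has the eigenvalue 1/s. Thus $\kappa\ge\varepsilon^{-1/2}$.

*Whitening can slow GIS down by an unbounded factor.* In particular, the optimality assertion in [23, Claim 2] does not hold in general.

### 3.2 Dense Models

Suppose that $\|h\|\le C\,E|h|$ on V. Then every $a\in\mathcal D$ has variance at most C² − 1. Taking Q = I/d on $V_0$ and b = 0 in (2) gives

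$$\kappa^*\ge d/(C^2-1).$$

Consider a pairwise Markov random field on ±1 variables, on any graph, whose fit is the uniform distribution. Polynomials of degree two satisfy the hypothesis with C = e² [20, Theorem 9.22]. The obvious encoding $(1\pm\chi)/2d$, where χ runs over the d monomials, already has κ = d.

*In such models preprocessing gains at most a constant factor.* Gradient ascent in whitened coordinates, by contrast, agrees with Newton's method to first order at the solution.

### 3.3 Trigonometric Moments

The definitions extend unchanged to continuous features on the circle. Let V be the trigonometric polynomials of degree at most m, so that d = 2m, and let p be uniform.

Sines and cosines are already white up to a common scale. Translating them gives 1 + cos jt and 1 + sin jt, with s ≥ d and $\mathrm{Cov}\,D^{-1}=I/2$. So κ ≥ 2d. Claim 2 shows that

$$\ln(d+2)\le\kappa^*\le16\log_2(d+2).\tag{6}$$

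The fast features are explicit wave packets. By (5), they give κ = O(ρ ln d) for every solution whose density varies by a factor of at most ρ.

*Here the best encoding reduces the dependence on d from linear to logarithmic.*

### 3.4 EM for Mixing Proportions

Consider EM for the weights of a mixture of fixed densities $\phi_j$. This is also the update of one column in NMF with the KL divergence. Suppose that the maximum likelihood mixture $\phi=\sum_j\pi_j\phi_j$ has positive weights.

The responsibilities $g_j=\pi_j\phi_j/\phi$ form a complete encoding of their span V. Take $p=\bar p$, assumed nondegenerate on V; stationarity then gives $w_j=\pi_j$. Perturbing $\pi_j$ to $\pi_j(1+u_j)$ changes φ to φ(1+h), where $h=\sum_ju_jg_j$. To first order, EM subtracts $\langle g_j,h\rangle/w_j$ from $u_j$. So its rate matrix is again $I-T_g$.

Conversely, every complete encoding g′ of V comes from a mixture, namely the one with components $g_j'\phi/w_j'$. These are densities because $\sum_xf(x)\phi(x)=E_{\bar p}f$ on V.

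*Thus κ\* is also the limit for EM when the components are replaced by others with the same span, of which φ remains a positive mixture.*

## 4 Finding Fast Encodings

A marginal polytope may have exponentially many facets, so (2) is not an efficient algorithm. We now avoid the facets altogether. The input is a rational basis of V, listed by its values on X, and a rational distribution p. The empirical distribution may be used in place of p, at the cost described after (5).

**Theorem 2.** *For every integer k ≥ 1, an encoding with*

$$\kappa(g)\le\kappa^*+\frac{(\kappa^*)^2}{k}$$

*can be computed in time $n^{O(k)}$ times a polynomial in the input length.*

The bound involves neither n nor d. In particular, k = ⌈κ\*/ε⌉ gives an encoding within 1+ε of optimal. *Whenever some preprocessing makes κ bounded, a nearly optimal one can be found in polynomial time.*

The algorithm optimizes over symmetric extensions, an idea from entanglement theory [7]. Finite de Finetti theorems for general convex bodies have constants that depend on the bodies [27], and dimension-free versions are known in Hilbert–Schmidt norm [18]. What we need is a multiplicative bound on the smallest eigenvalue, and we get it by using the extension itself as the encoding.

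*Proof.* Let $\mathcal P_k$ be the set of symmetric functions $\pi:X^{k+1}\to[0,\infty)$ that lie in V in each argument and satisfy

$$\sum_{z\in X^k}p^k(z)\,\pi(x,z)=1\qquad\text{for all }x\in X,$$

where $p^k$ is the product distribution. For such π, the function $p^{k+1}\pi$ is the law of an exchangeable tuple $(x_0,\dots,x_k)$ with marginals p. Define a symmetric operator on $V_0$ by $\langle f,S_\pi h\rangle=E[f(x_0)h(x_1)]$. The algorithm solves the semidefinite program

$$\gamma_k=\max_{\pi\in\mathcal P_k}\lambda_{\min}(S_\pi)$$

and outputs the nonzero functions among

$$g_z(x)=p^k(z)\,\pi(x,z),\qquad z\in X^k.$$

These form a complete encoding by the definition of $\mathcal P_k$.

*The program is a relaxation.* For any complete encoding g′, the function

$$\pi(x_0,\dots,x_k)=\sum_jw_j'\prod_{i=0}^k\frac{g_j'(x_i)}{w_j'}$$

lies in $\mathcal P_k$ and has $S_\pi=T_{g'}$. Hence $\gamma_k\ge1/\kappa^*$.

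*The output is fast.* Suppose $S=S_\pi\succeq\gamma I$ with γ > 0, and write $Z=(x_1,\dots,x_k)$. By (1),

$$\langle h,T_gh\rangle=E\big[E[h(x_0)\mid Z]^2\big].$$

For $f\in V_0$, the average $U=\frac1k\sum_{i=1}^kf(x_i)$ is a function of Z. Using $A^2\ge2AU-U^2$ and exchangeability,

$$\langle h,T_gh\rangle\ge2E[h(x_0)U]-EU^2=2\langle h,Sf\rangle-\tfrac1k\big\langle f,(I+(k-1)S)f\big\rangle.$$

Choosing $f=kS(I+(k-1)S)^{-1}h$ gives

$$T_g\succeq kS^2\big(I+(k-1)S\big)^{-1}.$$

The function $\lambda\mapsto k\lambda^2/(1+(k-1)\lambda)$ is increasing for λ > 0. Therefore

$$\kappa(g)\le\frac1{k\gamma^2}+\frac{k-1}{k\gamma}.\tag{7}$$

At γ = 1/κ\*, this is the claimed bound minus κ\*/k.

*Running time.* We maximize a concave function over a rational polytope in $n^{k+1}$ variables. The ellipsoid method returns a feasible point within η of the optimum in time polynomial in the size of the program and ln(1/η) [10]. The spare term κ\*/k absorbs an error η of order $1/(k(\kappa^*)^3)$. Finally, for an orthonormal basis $(e_i)$ of $V_0$, the encoding $(1\pm e_i/B)/2d$ shows that κ\* ≤ dB². So ln κ\* is polynomial in the input length. ∎

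The case k = 1 characterizes when preprocessing can succeed, since $1/\gamma_1\le\kappa^*\le1/\gamma_1^2$. *GIS can be made fast exactly when there is a reversible Markov chain on X, with stationary law p and transition densities in V, under which every function in $V_0$ has a substantial one-step autocorrelation. The transition probabilities of that chain are fast features.*

Theorem 2 also covers conditional models such as logistic regression. Take X to be the input–label pairs, include all functions of the input in V, and let $V_0$ be their orthogonal complement. The rate matrix is still given by (1), and the proof is unchanged.

## 5 Hardness Results

The square in Theorem 2 is not an artifact of the method. We use the exponential time hypothesis (ETH) in the following equivalent form [13]: for some δ > 0, satisfiability of 3-CNF formulas with ν clauses cannot be decided in time $O(2^{\delta\nu})$.

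**Theorem 3.** *Assume ETH. For every c there is a C such that, for all sufficiently large integers K, no algorithm running in time $O(\mathrm{size}^c)$ distinguishes*

$$\kappa^*\le24K\qquad\text{from}\qquad\kappa^*\ge\frac{K^2}{C\ln^4K}.$$

*Consequently, if f is nondecreasing and $f(t)=o(t^2/\ln^4t)$, then no polynomial-time algorithm always returns an encoding with κ(g) ≤ f(κ\*).*

The solution p is part of the input, and K is a constant. The difficulty therefore comes neither from ignorance of the optimum nor from extreme conditioning.

The proof, in the appendix, builds a model whose nonnegative functions describe fractional labelings of a constraint system. A satisfying assignment yields concentrated features. Without one, every nonnegative function is diffuse. Since κ depends on the *smallest* eigenvalue, one good feature is not enough: the good features must cover every direction evenly. We arrange this by masking the assignment so that every label is equally likely.

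Several ingredients come from earlier work. The use of zero knowledge to obtain covers is due to Feige and Kilian [8]. The consistency argument follows the transitivity idea of Raz and Safra [22], which Dinur and Manurangsi [6] used to obtain nearly optimal soundness for dense constraint systems. We also use the sum-check [15] with a random mask [1], and vector-valued polynomial encodings in the spirit of [11].

## 6 Discussion

Preprocessing was proposed in [23] as an alternative to modifying or abandoning a slow bound optimizer. For iterative scaling, the results above determine how far it can go. The limit is set by the facets of the marginal polytope, of which the covariance alone says little. The gain can be very large, as for trigonometric moments, or only a constant, as for dense models. An efficient preprocessor can always reach the square of the optimum, and under ETH it cannot do essentially better.

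Three limitations remain. Theorems 2 and 3 differ by a factor of ln⁴κ\*. The semidefinite program usually costs more than one fit, so it is of practical use only when an encoding serves many related fits. Finally, we have kept the GIS update fixed; signed features, point-dependent bounds [3, 5] and over-relaxation lead to different optimization problems.

## A Appendix

**Claim 1.** *The iteration bound (3) holds for every encoding.*

*Proof.* The log-likelihood gap is $\Delta(h)=\ln Ee^h-Eh$. Put $r_j=E_hg_j/w_j$. Convexity gives

$$e^{\sum_ju_jg_j}\le1+\sum_jg_j(e^{u_j}-1).$$

Taking $u_j=-\ln r_j$ and using ln(1+t) ≤ t shows that one iteration lowers Δ by at least $\sum_jw_j(r_j-1-\ln r_j)$.

Define $v\in V_0$ by $\langle v,f\rangle=E_hf-Ef$ for f ∈ V, and put μ = ‖v‖. Then $r_j-1=\langle v,g_j\rangle/w_j$ is an average of values of v, so $|r_j-1|\le B\mu$. We have $t-\ln(1+t)\ge t^2/(2+2|t|)$ for t > −1. By (1), the decrease is therefore at least

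$$\frac{\mu^2}{2\kappa(g)(1+B\mu)}.\tag{8}$$

To bound μ from below, take $0\ne h\in V_0$ and set $\psi(\tau)=\Delta(\tau h/\|h\|)$. Then ψ′(0) = 0, ψ″(0) = 1 and |ψ‴| ≤ 2Bψ″. Integrating gives ψ″ ≥ 1 − 2Bψ′. Moreover 0 ≤ ψ′ ≤ μ on [0, ‖h‖]. It follows that

$$(1-2B\mu)\,\Delta(h)\le\int_0^{\|h\|}\psi'\psi''\,d\tau\le\mu^2/2.$$

With $\sigma=\sqrt{2\Delta}$, this implies μ ≥ σ/(1+2Bσ). So (8) is at least

$$\varphi(\Delta)=\frac{\Delta}{\kappa(g)\,(1+3B\sqrt{2\Delta})^2}.$$

As φ is increasing, every iteration that ends above ε lowers $\int_\varepsilon^\Delta dt/\varphi(t)$ by at least one. Evaluating this integral at $\Delta_0$ gives (3). ∎

**Claim 2.** *The bounds (6) hold for trigonometric moments.*

*Proof.* Carleman's inequality [2] states that $\sum_{i\ge0}|\hat f(i)|^2/(i+1)\le(E|f|)^2$ for every polynomial f in $e^{\mathrm it}$. Apply it to $e^{\mathrm imt}a(t)$ with $a\in\mathcal D$. This gives

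$$\sum_{|\xi|\le m}\frac{|\hat a(\xi)|^2}{\xi+m+1}\le1.$$

For a complete encoding with $a_j=g_j/w_j$, every frequency |ξ| ≤ m satisfies $\sum_jw_j|\hat a_j(\xi)|^2\ge1/\kappa(g)$. Hence $\kappa(g)\ge\sum_{i=1}^{2m+1}1/i\ge\ln(d+2)$.

For the upper bound, let $F_\ell\ge0$ be the Fejér kernel, with Fourier coefficients $(1-|\xi|/\ell)_+$. Consider the following families in $\mathcal D$:

- the translates of $F_{m+1}$;
- for each power of two ℓ ≤ (m+1)/2, including ℓ = 1, the translates of $F_\ell(t)\big(1\pm\cos((m+1-\ell)t)\big)$.

In each case we translate by the 2m+1 equally spaced shifts. Each family, uniformly weighted, is a complete encoding whose operator is diagonal in the Fourier basis.

Consider the frequencies ±(m+1−i), for 1 ≤ i ≤ m. The first family has eigenvalue $(i/(m+1))^2$ there, which is at least 1/16 if i ≥ (m+1)/4. Otherwise choose ℓ with i ≤ ℓ < 2i. That family has eigenvalue at least $\frac14(i/\ell)^2\ge1/16$. There are at most log₂(d+2) families, and we mix them equally. ∎

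**Claim 3.** *Fix integers k, K ≥ 2 and a prime q with k+K < q ≤ 2(k+K). From a 3-CNF formula with ν clauses one can construct disjoint label sets at K left and K right positions, and a bipartite graph between left and right labels. The construction takes time $C_{k,K}\,q^{O(\nu/k)}$, with an absolute constant in the exponent, and has the following properties.*

*(a) If the formula is satisfiable, there is a random choice of one label per position such that each chosen label is uniform at its position, and all chosen left labels are adjacent to all chosen right labels.*

*(b) Call two left labels at different positions* friends *if they have a common neighbor at more than 3k right positions. If the formula is unsatisfiable, there are no $r=k^3+3k+2$ pairwise friends.*

*Proof.*

*Equations.* Reduce the formula to 1-in-3 satisfiability with O(ν) variables and clauses [24]. Over $\mathbb F=\mathbb F_q$, write $z^2-z=0$ for each variable z, and require the three literals of each clause to sum to 1. Pad the system to $k^3m$ unknowns and $k^3m$ equations, where $m=O(\nu/k^3+1)$.

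Choose disjoint sets $H,I\subset\mathbb F$ with |H| = k and |I| = K. Arrange the unknowns in a table $Z:H^2\to(\mathbb F^m)^k$, and the equations in $J=k^3$ blocks of m. No monomial involves two different unknowns. So, by interpolation, block j can be written as

$$\sum_{(s,t)\in H^2}\Gamma^j\big(s,t,Z(s,t)\big)=0.\tag{9}$$

Here $\Gamma^j(s,t,\zeta)$ is an $\mathbb F^m$-valued polynomial of degree less than k in each of s and t, and of degree at most 2 in $\zeta=(\zeta^1,\dots,\zeta^k)$. All polynomials are formal. Setting $\zeta^j=0$ for j > k, define

$$W^j(s,t,\zeta)=\big(\zeta^j,\ \Gamma^j(s,t,\zeta)\big),\qquad\Phi_\alpha=\sum_{j=1}^J\alpha^jW^j\quad(\alpha\in\mathbb F).$$

*Labels.* We use two vector spaces over $\mathbb F$.

- $\mathcal R$ consists of the univariate $(\mathbb F^m)^k$-valued polynomials of degree at most k.
- $\mathcal S$ consists of the pairs of bivariate $\mathbb F^m$-valued polynomials whose first component has degree at most k in each variable, and whose second component has degree at most 3k in each variable and sums to zero over H².

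The left positions and the right positions are two copies of I. A label at left position α is a pair $(R,S)\in\mathcal R\times\mathcal S$. A label at right position β is a pair (C, M), where $C\in\mathcal R$ and $M\in\{S(\cdot,\beta):S\in\mathcal S\}$. These two labels are adjacent if

$$R(\beta)=C(\alpha)\qquad\text{and}\qquad S(s,\beta)=M(s)+\Phi_\alpha\big(s,\beta,C(s)\big)\ \text{ identically in }s.\tag{10}$$

Each position has $q^{O(k^2m)}$ labels, which gives the time bound.

*Part (a).* Let Z solve (9). Choose F uniformly among the polynomials of degree at most k in each variable that extend Z. Independently choose $U\in\mathcal S$ uniformly. Assign

$$\big(F(\alpha,\cdot),\ U+\Phi_\alpha(\cdot,\cdot,F)\big)\ \text{ to }\alpha,\qquad\big(F(\cdot,\beta),\ U(\cdot,\beta)\big)\ \text{ to }\beta.$$

By (9), $\Phi_\alpha(\cdot,\cdot,F)\in\mathcal S$, so these are labels, and they satisfy (10).

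The polynomial F corresponds bijectively to its values on $(H\cup\{\alpha\})^2$, and only those on H² are fixed. So F(α,·) is uniform in $\mathcal R$, and likewise F(·,β). Given F, the mask U makes the second entry of each label uniform.

*Part (b).* Let $y=(R_y,S_y)$ at α and $y'=(R_{y'},S_{y'})$ at α′ have a common neighbor (C, M) at β. Put s = α′ in (10) for both labels, and use $C(\alpha')=R_{y'}(\beta)$. Eliminating M(α′) shows that

$$S_y(\alpha',t)=U_{y'}(t)+\Phi_\alpha\big(\alpha',t,R_{y'}(t)\big)\tag{11}$$

holds at t = β. Here

$$U_{y'}(t)=S_{y'}(\alpha',t)-\Phi_{\alpha'}\big(\alpha',t,R_{y'}(t)\big)$$

depends only on y′. Both sides of (11) have degree at most 3k in t. So for friends, (11) is an identity.

Suppose there are r pairwise friends. Split them into a first group of J+1 labels and a second group of 3k+1. Inverting a Vandermonde matrix gives $S^0,\dots,S^J\in\mathcal S$ such that $S_y=\sum_j\alpha^jS^j$ for each label y, at position α, in the first group.

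Fix y′, at position α′, in the second group. Both sides of (11) are now polynomials of degree at most J in α, and they agree at J+1 values. Comparing coefficients,

$$S^j(\alpha',t)=W^j\big(\alpha',t,R_{y'}(t)\big),\qquad1\le j\le J.\tag{12}$$

Let F consist of the first components of $S^1,\dots,S^k$. By (12), $F(\alpha',t)=R_{y'}(t)$. So the second component of $S^j$ agrees with $\Gamma^j(s,t,F(s,t))$ at 3k+1 values of s. Both have degree at most 3k in s, hence they are equal. Since $S^j\in\mathcal S$, the restriction of F to H² solves (9), and the formula is satisfiable. ∎

**Claim 4.** *In time polynomial in the size of the graph of Claim 3, one can either conclude that the formula is unsatisfiable or construct a model with the following property. If the formula is satisfiable, then κ\* ≤ 24K. If it is not, then κ\* ≥ K²/(128k⁴).*

*Proof.*

*The model.* Let $Y_u$ be the set of labels at position u, and let Y be their union. Let $p_0$ pick one of the 2K positions uniformly and then a label there uniformly. For $h:Y\to\mathbb R$ and $y\in Y_u$, put

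$$\hat h(y)=h(y)/|Y_u|=2Kp_0(y)h(y),$$

and extend $\hat h$ additively to sets. Write $\mathcal N_\beta(y)$ for the neighbors of a left label y at right position β. Let Λ consist of the linear functionals

$$4\hat h\big(\mathcal N_\beta(y)\big)-\hat h(y)\qquad\text{and}\qquad4\hat h(Y_u)-\hat h(Y_{u'}),\tag{13}$$

over all y, β, u and u′.

If λ(1) ≤ 0 for some λ ∈ Λ, declare the formula unsatisfiable; this is justified below. Otherwise put X = Y ∪ Λ. Let V consist of all functions on Y, extended by h(λ) = λ(h)/λ(1). Then V contains the constants. A function in V is nonnegative exactly when it is nonnegative on Y and all the functionals (13) are nonnegative.

We first compute κ\* under $p_0$, and give p full support at the end.

*The satisfiable case.* Draw labels $(y_u)$ as in Claim 3(a), and independent uniform $\xi_u\in\{1/2,3/2\}$. For each outcome ω, define $a_\omega$ by $\hat a_\omega(y_u)=\xi_u$ and $\hat a_\omega=0$ elsewhere.

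Each functional in (13) is nonnegative at $a_\omega$, and is positive with positive probability, because 4·(1/2) > 3/2. Uniformity of the labels gives $E_\omega a_\omega=1$. Hence λ(1) > 0 for all λ, and $g_\omega=\Pr(\omega)a_\omega$ is a complete encoding.

Under $p_0$, the mean of $a_\omega$ is at most 3/2, and $\langle a_\omega,h\rangle=\frac1{2K}\sum_u\xi_uh(y_u)$. The $\xi_u$ are independent with variance 1/4. Therefore

$$\langle h,T_gh\rangle\ge\frac23\cdot\frac1{4K^2}\cdot\frac14\sum_uE_\omega h(y_u)^2=\frac{\|h\|_{p_0}^2}{12K}.$$

So $\kappa^*_{p_0}\le12K$.

*The unsatisfiable case.* Let a ∈ V be nonnegative with $E_{p_0}a=1$, and write $\mu=\hat a$. The total mass of μ is 2K. Some position has mass at most 1, so by (13) every position has mass at most 4. Below, y and y′ range over left labels and b over right labels. We show that

$$\Sigma:=\sum_y\mu(y)^2\le128k^4.\tag{14}$$

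For $b\in\mathcal N_\beta(y)$ with μ(y) > 0, put $\chi_y(b)=\mu(y)/\big(4\mu(\mathcal N_\beta(y))\big)$. Set $\chi_y(b)=0$ otherwise. By (13), $0\le\chi_y\le1$. For every right position β,

$$\sum_{b\in Y_\beta}\mu(b)\chi_y(b)=\mu(y)/4.\tag{15}$$

Let $A(b)=\sum_y\mu(y)\chi_y(b)$. Then $\sum_b\mu(b)A(b)=K\Sigma/4$. The right labels have total mass at most 2K, so Cauchy–Schwarz gives

$$\sum_b\mu(b)A(b)^2\ge K\Sigma^2/32.$$

Now use the Motzkin–Straus inequality [19]. In a graph with clique number at most r and nonnegative vertex weights $x_y$, the sum of $x_yx_{y'}$ over ordered nonadjacent pairs, including y = y′, is at least $(\sum_yx_y)^2/r$. By Claim 3(b), it applies to the friendship graph. Taking $x_y=\mu(y)\chi_y(b)$ and summing against μ(b) gives

$$\frac{K\Sigma^2}{32r}\le\sum_{y,y'\text{ not friends}}\mu(y)\mu(y')\sum_\beta\sum_{b\in Y_\beta}\mu(b)\chi_y(b)\chi_{y'}(b).$$

By (15), the innermost sum is at most μ(y)/4. It vanishes unless y and y′ have a common neighbor at β. There are two kinds of pairs.

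- Pairs at different positions have at most 3k such β. They contribute at most (3k/4)·Σ·2K.
- Pairs at the same position contribute at most (K/4)·Σ·4.

Thus Σ ≤ 32r(3k/2+1). For k ≥ 2 we have r ≤ 2k³ and 3k/2+1 ≤ 2k, which proves (14).

Let g be any complete encoding, and put $a_j=g_j/w_j$. Test (1) on the function in V whose restriction to Y is the indicator of a left label y. This gives

$$\frac{p_0(y)}{\kappa_{p_0}(g)}\le\frac1{4K^2}\sum_jw_j\,\hat a_j(y)^2.$$

Sum over y, using (14), $\sum_jw_j=1$ and $\sum_yp_0(y)=1/2$. We obtain $\kappa_{p_0}(g)\ge K^2/(64k^4)$.

*Full support.* From the coefficients in (13), compute an integer ρ ≥ 1 such that $|h(\lambda)|\le\rho E_{p_0}|h|$ for all h ∈ V and λ ∈ Λ. Let

$$p=(1-\eta)p_0+\eta\,\mathrm{Unif}(\Lambda),\qquad\eta=1/(3\rho^2).$$

Take both the base measure and the empirical distribution to be p, so that p is the maximum likelihood fit. Passing from $p_0$ to p multiplies squared norms on V, and means of nonnegative functions in V, by factors in [2/3, 4/3]. By (5), applied in both directions, κ\* changes by a factor of at most 2. ∎

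**Proof of Theorem 3.** Given c, take k = ⌈A ln K⌉, with A ≥ 1 to be chosen. As A → ∞, the ratio (ln q)/k tends to zero uniformly in K ≥ 3.

Suppose a distinguisher runs in time $O(\mathrm{size}^c)$. For A large enough, depending only on c and the ETH constant δ, Claims 3 and 4 together with this distinguisher decide satisfiability in time $O(2^{\delta\nu})$. This contradicts ETH. Since 128k⁴ ≤ C ln⁴K for C = 2048A⁴, the first assertion follows.

For the second, note that comparing κ(g) with a rational threshold is a test of positive semidefiniteness, which takes polynomial time. For large K we have f(24K) < K²/(C ln⁴K). An algorithm with the guarantee κ(g) ≤ f(κ\*) would therefore distinguish the two cases, in polynomial time with an exponent independent of K. ∎
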